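# A Short Regret Analysis of Optimistic Policy Optimization with General Function Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic policy optimization attains a $\sqrt{T}$-regret against adversarial rewards when the transition model lies in a class of bounded eluder dimension, in a kernel ball, or in a class of overparameterized neural networks. We give a short, self-contained proof of all three guarantees. One martingale inequality validates the confidence sets, controls the trajectory noise, and bounds the eluder dimension in the kernel and neural cases. The last use is the main simplification: a sum with random signs shows that the eluder dimension of a symmetric convex class is controlled by its metric entropy. No covariance matrix, determinant, or information gain is needed. The general bound comes with slightly better constants. We also correct the stated dependence of the kernel and neural bounds on the eigenvalue decay exponent, and show that a correction is necessary.

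## 1 Introduction

Policy optimization changes a stochastic policy gradually, which makes it suitable for rewards chosen by an adversary. When the transitions are unknown, it must also explore. The paper *Optimistic Policy Optimization with General Function Approximations*, cited below as [OPO], combines exponential weights with optimistic model-based evaluation. Its main theorem is a regret bound of order $\kappa(\mathcal P)\sqrt{H^3T}$, where $H$ is the horizon, $T$ counts steps, and $\kappa(\mathcal P)$ measures the model class. The theorem has three formal parts, for kernel, neural, and general classes (Theorems 4.3, 4.7, and 4.12 there).

The existing proof has many components. The general part imports a regret decomposition and a mirror descent lemma from Cai et al. (2019), and confidence and width bounds from Russo & Van Roy (2014). The kernel and neural parts each need a covering estimate and a separate eluder estimate. The latter uses spectral truncation, a quadratic program, and the elliptical potential lemma.

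In this paper, we prove all three parts with Hoeffding's lemma and Ville's inequality as the only concentration tools. There are three simplifications.

- **The spectral eluder calculations disappear.** The inequality that analyzes least squares also bounds the eluder dimension by a log-covering number that is needed anyway (Lemma 4.10). The spectrum enters once, when we round coefficients. Kernels and networks share one proof.
- **Concentration is proved once.** Lemma C.1 requires no bound on the predictions. It therefore covers neural models that are not probability densities, whereas the lemmas imported in [OPO] assume predictions in $[0,H]$.
- **Policy improvement is pointwise.** It follows from the fact that the last policy gives each action probability at most one. No divergence or separate decomposition lemma is used.

Two statements in [OPO] need correction. The negative quantity $\log(p/2)$ in its Theorem 4.12 should read $\log(2/p)$. Also, the constants in its Theorems 4.3 and 4.7 must depend on the decay exponent $\gamma$. We prove those theorems for every $\gamma$, with the dependence explicit. Section D disproves the version with constants independent of $\gamma$.

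Our argument builds on several lines of work. The process in Lemma C.1 is the offset process of Rakhlin & Sridharan (2014), which Liang et al. (2015) applied to least squares, and we claim no novelty for that lemma. Running exponential weights at every state goes back to Even-Dar et al. (2009), and its analysis through Hoeffding's lemma is classical (Cesa-Bianchi & Lugosi, 2006). The telescoping of optimistic values follows Cai et al. (2019) and Ayoub et al. (2020). Lemma C.2 is a condensed form of the pigeonhole argument of Russo & Van Roy (2014); see also Foster & Rakhlin (2023). Thus our proof of the general part shortens known arguments. Liu et al. (2023) give a simple analysis of a related algorithm, but for fixed rewards and without a $\sqrt T$-regret.

To our knowledge, Lemma 4.10 is new. The shortest earlier route we know is that of Huang et al. (2021), who bound the eluder dimension of a kernel ball through its information gain; see also Jin et al. (2021) and Li et al. (2022). That route needs a determinant argument, a spectral bound on the information gain, and a separate covering estimate. Ours needs the covering estimate and one expectation.

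### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The point of $[a,b]$ nearest to $x$ is $\mathrm{clamp}(x,a,b)$. An $\epsilon$-cover of a class is a set of functions, not necessarily in the class, that approximates every member to within $\epsilon$. Distances are in the supremum norm unless another norm is named. As in [OPO], the extrema in the algorithm are taken to be attained, and all functions to be measurable.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning with Adversarial Rewards

An agent plays $K$ episodes of length $H$, and $T=KH$. The state space is $\mathcal S$, the action set $\mathcal A$ is finite, and every episode begins at $s_1$. The unknown transition densities $P_1,\dots,P_H$ belong to a known class $\mathcal P$. Other members of $\mathcal P$ need only be integrable in the next state. The rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ may depend on earlier episodes. They are fixed before episode $k$ and revealed after it.

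Let $V_h^{\pi,k}(s)$ be the expected reward that a policy $\pi$ collects under $r^k$ from state $s$ at step $h$ onward. If the agent plays $\pi^1,\dots,\pi^K$, then

$$\mathrm{Regret}(T)=\max_\pi\sum_{k=1}^K\big(V_1^{\pi,k}(s_1)-V_1^{\pi^k,k}(s_1)\big).$$

In conditional expectations, the history includes $r^k$ from the start of episode $k$.

### 2.2 Reproducing Kernel Hilbert Space

We need one standard fact (Steinwart & Christmann, 2008, Theorem 4.21). If $\mathcal K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into a Hilbert space, then the ball of radius $R$ in the reproducing kernel Hilbert space of $\mathcal K$ is

$$\mathcal H_R=\{\langle\theta,\Phi(\cdot)\rangle:\|\theta\|\le R\}.\tag{2.1}$$

In particular, given a Mercer expansion $\mathcal K(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$, every $f\in\mathcal H_R$ has the form $f=\sum_ja_j\phi_j$ with $|a_j|\le R\sqrt{\lambda_j}$.

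## 3 Algorithm

We analyze the algorithm of [OPO] without change.

**Policy Improvement:** The policy $\pi^1$ is uniform, and

$$\pi_h^{k+1}(a\,|\,s)\propto\pi_h^k(a\,|\,s)\exp\big(\alpha Q_h^k(s,a)\big),\qquad\alpha=\sqrt{2\log|\mathcal A|/(HT)}.\tag{3.1}$$

**Policy Evaluation:** For $x=(s,a,V)$ with $V:\mathcal S\to[0,H]$, put

$$z_P(x)=\int_{\mathcal S}V(s')P(s'\,|\,s,a)\,\mathrm ds',\qquad\mathcal Z_{\mathcal P}=\{z_P:P\in\mathcal P\}.$$

Write $x_h^k=(s_h^k,a_h^k,V_{h+1}^k)$, where $(s_h^k,a_h^k)$ is the pair visited at step $h$ of episode $k$. Starting from $V_{H+1}^k=0$, the algorithm computes, for $h=H,\dots,1$,

$$
\begin{aligned}
P_h^k&\in\operatorname*{argmin}_{P\in\mathcal P}\sum_{j<k}\big(V_{h+1}^j(s_{h+1}^j)-z_P(x_h^j)\big)^2,\\
\mathcal P_h^k&=\Big\{P\in\mathcal P:\sum_{j<k}\big(z_P(x_h^j)-z_{P_h^k}(x_h^j)\big)^2\le\beta\Big\},\\
Q_h^k(s,a)&=r_h^k(s,a)+\mathrm{clamp}\Big(\max_{P\in\mathcal P_h^k}z_P(s,a,V_{h+1}^k),\,0,\,H-h\Big),\\
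V_h^k(s)&=\sum_a\pi_h^k(a\,|\,s)\,Q_h^k(s,a).
\end{aligned}
$$

Both $Q_h^k$ and $V_h^k$ take values in $[0,H-h+1]$ and are determined by the history at the start of episode $k$.

## 4 Theory

The main theorem of [OPO] can be summarized as follows.

**Theorem 4.1** (Informal Version of Theorems 4.3, 4.5, and 4.9). For a suitable $\beta$, the algorithm has regret $\widetilde O(\kappa(\mathcal P)\sqrt{H^3T})$ with high probability. The capacity $\kappa(\mathcal P)$ is polylogarithmic for the kernel and neural classes below. In general, it is determined by the eluder dimension and the log-covering number.

### 4.1 Kernel Function Approximations

In this subsection and the next, $\mathcal S$ has Lebesgue measure at most one, kernels are defined on a set $\mathcal Y\supset\mathcal S\times\mathcal A\times\mathcal S$, and $R\ge2$.

**Assumption 4.2.** There are $\gamma\in(0,1/2)$ and $C_1,C_2>0$ such that $\|\phi_j\|_\infty\le1$ and $\lambda_j\le1\wedge C_1\exp(-C_2j^\gamma)$ for all $j$.

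**Theorem 4.3.** Let Assumption 4.2 hold and $\mathcal P\subset\mathcal H_R$. There is a constant $C$, depending only on $C_1$ and $C_2$, with the following property. For $p\in(0,1)$, set

$$\kappa=\big(C\log(RT/p)\big)^{1+1/\gamma},\qquad\beta=H^2\kappa.$$

Then, with probability at least $1-p$,

$$\mathrm{Regret}(T)\le\big(\sqrt{\log|\mathcal A|}+6\kappa\big)\sqrt{H^3T}.$$

*Proof.* See Section B. □

For each $\gamma$, this is Theorem 4.3 of [OPO] with $C_3=C^{1+1/\gamma}\gamma/\log^2(1/\gamma)$ and a milder dependence on $|\mathcal A|$.

### 4.2 Neural Function Approximations

Fix initial weights $w^0$ and let $\mathcal P=\{\mathrm{NN}(\cdot\,;w):\|w-w^0\|_2\le R\}$. The neural tangent kernel is the kernel with feature map $\Phi(x)=\nabla_w\mathrm{NN}(x;w^0)$. We use the same linearization condition as [OPO].

**Condition 4.4.** For all $x\in\mathcal Y$ and $\|w-w^0\|_2\le R$,

$$|\mathrm{NN}(x;w)-\Phi(x)^\top(w-w^0)|\le1/(4K^{3/2}H).$$

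**Theorem 4.5.** If Condition 4.4 holds and the neural tangent kernel satisfies Assumption 4.2, then the conclusion of Theorem 4.3 holds for this class $\mathcal P$.

*Proof.* See Section B. □

### 4.3 General Function Approximations

**Definition 4.6** (Eluder Dimension). For a function class $\mathcal Z$, the number $\dim_{\mathrm E}(\mathcal Z,\varepsilon)$ is the largest length of a sequence $x_1,x_2,\dots$ in which every index $k$ admits $\varepsilon_k\ge\varepsilon$ and $g_k\in\mathcal Z-\mathcal Z$ with

$$\sum_{j<k}g_k(x_j)^2\le\varepsilon_k^2<g_k(x_k)^2.$$

Some authors require all $\varepsilon_k$ to be equal. Our proofs are valid under either convention.

Let $d=K\wedge\dim_{\mathrm E}(\mathcal Z_{\mathcal P},1/K)$. Let $N$ be the size of a $1/T$-cover of $\mathcal P$ in the norm $\|P\|_{\infty,1}=\sup_{s,a}\int|P(s'\,|\,s,a)|\,\mathrm ds'$. Define the implicit bonus

$$b_h^k(s,a)=Q_h^k(s,a)-r_h^k(s,a)-z_{P_h}(s,a,V_{h+1}^k).$$

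**Lemma 4.7** (Policy Improvement). For all $h$, $s$, and $a$,

$$\sum_{k=1}^K\big(Q_h^k(s,a)-V_h^k(s)\big)\le\sqrt{HT\log|\mathcal A|}.$$

*Proof.* See Section A.1. □

**Lemma 4.8** (Policy Evaluation). Let $p\in(0,1)$ and

$$\beta\ge2H^2\log(2HN/p)+4H.\tag{4.1}$$

With probability at least $1-p$, all the functions $b_h^k$ are nonnegative and

$$\sum_{k=1}^K\big(V_1^k(s_1)-V_1^{\pi^k,k}(s_1)\big)\le\sqrt{8H^2T\log(2/p)}+H(dH+1)+4\sqrt{d\beta HT}.$$

*Proof.* See Section A.2. □

**Theorem 4.9.** Under (4.1), with probability at least $1-p$,

$$\mathrm{Regret}(T)\le\sqrt{H^3T\log|\mathcal A|}+\sqrt{8H^2T\log(2/p)}+H(dH+1)+4\sqrt{d\beta HT}.$$

*Proof.* Fix a run of the algorithm in the event of Lemma 4.8, and fix any policy $\pi$. Let $\mathbb E_\pi$ average over a fresh trajectory of $\pi$, whose law does not depend on $k$. Telescoping and $b_h^k\ge0$ give

$$
\begin{aligned}
V_1^{\pi,k}(s_1)-V_1^k(s_1)&=\mathbb E_\pi\sum_{h=1}^H\big(r_h^k(s_h,a_h)+V_{h+1}^k(s_{h+1})-V_h^k(s_h)\big)\\
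&\le\mathbb E_\pi\sum_{h=1}^H\big(Q_h^k(s_h,a_h)-V_h^k(s_h)\big).
\end{aligned}
$$

Sum over $k$, apply Lemma 4.7 inside the expectation, and add the bound of Lemma 4.8. □

Condition (4.1) is weaker than the condition in Theorem 4.12 of [OPO]. The first two terms of our bound are smaller, and the last two are the same. One may take $\kappa(\mathcal P)=\max\{1,d,\sqrt{d\log N}\}$ in Theorem 4.1.

The next lemma reduces the kernel and neural cases to a covering estimate.

**Lemma 4.10** (Eluder Dimension from Entropy). Let $\mathcal C$ be a convex function class with $\mathcal C=-\mathcal C$ that has a $1/(200K^2)$-cover of size $M$. If every member of $\mathcal Z$ is within $1/(4K^{3/2})$ of a member of $\mathcal C$, then

$$K\wedge\dim_{\mathrm E}(\mathcal Z,1/K)\le48\log(eM).$$

*Proof.* See Section A.3. □

## References

[OPO] Optimistic policy optimization with general function approximations. Manuscript.

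A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. F. Yang. Model-based reinforcement learning with value-targeted regression. arXiv:2006.01107, 2020.

Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. arXiv:1912.05830, 2019.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

K. Huang, S. M. Kakade, J. D. Lee, and Q. Lei. A short note on the relationship of information gain and eluder dimension. arXiv:2107.02377, 2021.

C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815, 2021.

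G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Q. Liu, G. Weisz, A. György, C. Jin, and C. Szepesvári. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. *NeurIPS*, 2023.

A. Rakhlin and K. Sridharan. Online nonparametric regression. arXiv:1402.2594, 2014.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

## A Proofs for Section 4.3

The proofs below use two supporting lemmas, which are proved in Section C.

### A.1 Proof of Lemma 4.7

*Proof.* If $|\mathcal A|=1$, every summand is zero. Otherwise, Hoeffding's lemma bounds the logarithm of the normalizer in (3.1) by $\alpha V_h^k(s)+\alpha^2H^2/8$. Hence

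$$0\ge\log\pi_h^{K+1}(a\,|\,s)\ge-\log|\mathcal A|+\alpha\sum_{k=1}^K\big(Q_h^k(s,a)-V_h^k(s)\big)-\alpha^2HT/8.$$

The sum is therefore at most $(5\sqrt2/8)\sqrt{HT\log|\mathcal A|}$, and $5\sqrt2/8<1$. □

### A.2 Proof of Lemma 4.8

*Proof.* If $H=1$, then $b_1^k=0$ and $V_1^k=V_1^{\pi^k,k}$. Assume $H\ge2$.

**Optimism:** Fix $h$ and put

$$y_j=z_{P_h}(x_h^j),\qquad\eta_j=V_{h+1}^j(s_{h+1}^j)-y_j.$$

Given the history through $a_h^j$, the variable $\eta_j$ is centered and ranges over an interval of length $H-1$. Since $\|z_P-z_{P'}\|_\infty\le H\|P-P'\|_{\infty,1}$, the class $\mathcal Z_{\mathcal P}$ has a $1/K$-cover of size $N$. Apply Lemma C.1 to this class with $\delta=p/(2H)$, and work on the resulting event.

For any $k$, let $u_j=z_{P_h^k}(x_h^j)-y_j$. The least-squares fit is at least as good as $P_h$, so $\sum_{j<k}u_j^2\le2\sum_{j<k}\eta_ju_j$. Consequently,

$$\sum_{j<k}u_j^2\le\sum_{j<k}(4\eta_ju_j-u_j^2)\le2(H-1)^2\log(2HN/p)+8(H-1)\le\beta,$$

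where the last step uses $\log(2HN/p)\ge1$. By a union bound over $h$, with probability at least $1-p/2$ we have $P_h\in\mathcal P_h^k$ for all $k$ and $h$. Because $z_{P_h}(s,a,V_{h+1}^k)\in[0,H-h]$, this implies

$$0\le b_h^k(s,a)\le H\wedge\max_{P\in\mathcal P_h^k}(z_P-z_{P_h})(s,a,V_{h+1}^k).\tag{A.1}$$

**Accuracy:** On this event, fix $h$ and let $g_k=z_P-z_{P_h}$, where $P$ attains the maximum in (A.1) at $(s_h^k,a_h^k)$. Both models lie in $\mathcal P_h^k$, so the triangle inequality gives $\sum_{j<k}g_k(x_h^j)^2\le4\beta$. Applying Lemma C.2 and summing over $h$ yields

$$\sum_{k,h}b_h^k(s_h^k,a_h^k)\le H(dH+1)+4\sqrt{d\beta HT}.\tag{A.2}$$

Let $\Delta_h^k=(V_h^k-V_h^{\pi^k,k})(s_h^k)$, so that $\Delta_{H+1}^k=0$. By the Bellman equation for $\pi^k$, the value $\Delta_h^k$ is the conditional mean of $b_h^k(s_h^k,a_h^k)+\Delta_{h+1}^k$ given the history through $s_h^k$. The latter variable always lies in $[-2H,2H]$. Thus

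$$\sum_k\Delta_1^k-\sum_{k,h}b_h^k(s_h^k,a_h^k)=\sum_{k,h}\big(\Delta_h^k-b_h^k(s_h^k,a_h^k)-\Delta_{h+1}^k\big)$$

is a sum of $T$ martingale differences, each ranging over an interval of length $4H$. By (C.1), it is at most $\sqrt{8H^2T\log(2/p)}$ with probability at least $1-p/2$. Adding (A.2) completes the proof. □

### A.3 Proof of Lemma 4.10

*Proof.* Let $n=K\wedge\dim_{\mathrm E}(\mathcal Z,1/K)$. Take $x_1,\dots,x_n$ and witnesses $g_1,\dots,g_n$ as in Definition 4.6. Divide $g_k$ by $g_k(x_k)$, whose absolute value exceeds $1/K$. Now $g_k(x_k)=1$, and the vector

$$v_k=\big(g_k(x_1),\dots,g_k(x_{k-1}),\,g_k(x_k)-2\big)$$

has Euclidean norm at most $\sqrt2$.

Next, replace the two members of $\mathcal Z$ that define $g_k$ by their approximants in $\mathcal C$, keeping the divisor and the notation. This places $g_k$ in $2K\mathcal C$ and moves each entry of $v_k$ by at most $1/(2\sqrt K)$. Therefore

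$$4g_k(x_k)-\sum_{j\le k}g_k(x_j)^2=4-\|v_k\|_2^2\ge4-\big(\sqrt2+\tfrac12\big)^2>\tfrac13.\tag{A.3}$$

Draw independent uniform signs $\eta_1,\dots,\eta_n$, and put

$$f=\sum_{k=1}^n\eta_kg_k,\qquad y_j=\sum_{k<j}\eta_kg_k(x_j),\qquad u_j=f(x_j)-y_j=\sum_{k\ge j}\eta_kg_k(x_j).$$

We estimate the mean of $S=\sum_j(4\eta_ju_j-u_j^2)$ in two ways. First, $\mathbb E[\eta_ju_j]=g_j(x_j)$ and $\mathbb E[u_j^2]=\sum_{k\ge j}g_k(x_j)^2$. Exchanging the order of summation and using (A.3) gives $\mathbb ES\ge n/3$.

Second, $y_j$ depends only on the earlier signs, and $f$ always lies in the fixed class $2K^2\mathcal C$, which has a $1/100$-cover of size $M$. Lemma C.1 is uniform over the class, so it applies to the random function $f$. With $c=2$, it shows for every $\delta\in(0,1)$ that $S\le8\log(M/\delta)+0.16n$ with probability at least $1-\delta$. Integrating this tail bound gives

$$n/3\le\mathbb ES\le8\log(eM)+n/6.$$

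Hence $n\le48\log(eM)$. □

## B Proof of Theorems 4.3 and 4.5

*Proof.* In both theorems, every member of $\mathcal P$ is within $1/(4K^{3/2}H)$ of a member of $\mathcal H_R$. For networks, this follows from Condition 4.4 and (2.1).

Put $\ell=C\log(RT/p)$ and $J=\ell^{1/\gamma}$, so that $\kappa=\ell J$. Throughout, $C\ge4$ is sufficiently large in terms of $C_1$ and $C_2$. In particular, $\ell>e$. The regret never exceeds $T$, so we may assume $J\le T$.

**Covering:** We cover $\mathcal H_R$ at scale $\rho=1/(200T^2)$. The function $t^\gamma/\log t$ increases when $t^\gamma\ge e$. Hence every $j>J$ satisfies $j^\gamma/\log j\ge\ell/\log J\ge C$. It also satisfies $j^\gamma\ge\ell\ge C\log(RT)$. Averaging the two bounds gives $j^\gamma\ge(C/2)\log(jRT)$. So, for $f=\sum_ja_j\phi_j\in\mathcal H_R$,

$$\sum_{j>J}|a_j|\le R\sqrt{C_1}\sum_{j\ge1}(jRT)^{-CC_2/4}\le\rho/2,$$

where the last step uses $RT\ge2$ and the choice of $C$.

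Discard these coefficients, and round each of the others to the nearest multiple of $\rho/T$. This changes $f$ by at most $\rho$. Since $|a_j|\le R$, each rounded coefficient has at most $400RT^3+2\le(RT)^{12}$ possible values. We obtain a $\rho$-cover whose size $M$ satisfies

$$\log M\le12J\log(RT)\le12\kappa/C.$$

**Regret:** The measure of $\mathcal S$ is at most one, and $\rho+1/(4K^{3/2}H)\le1/T$. The same functions therefore form a $1/T$-cover of $\mathcal P$ in $\|\cdot\|_{\infty,1}$, and we may take $N=M$.

The linear map $f\mapsto z_f$ expands supremum distances by a factor of at most $H$. Thus Lemma 4.10 applies to $\mathcal Z_{\mathcal P}$ with $\mathcal C=\{z_f:f\in\mathcal H_R\}$. Using $\kappa\ge C\log(RT/p)\ge C\log2$, we get

$$d\le48\log(eM)\le\kappa,\qquad2H^2\log(2HM/p)+4H\le H^2\kappa=\beta.$$

Theorem 4.9 now gives, with probability at least $1-p$,

$$\frac{\mathrm{Regret}(T)}{\sqrt{H^3T}}\le\sqrt{\log|\mathcal A|}+\sqrt{8\log(2/p)}+1+5\kappa\le\sqrt{\log|\mathcal A|}+6\kappa.\qquad\square$$

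## C Supporting Lemmas

### C.1 Concentration

Hoeffding's lemma states that a centered variable $\eta$ with values in an interval of length $c$ satisfies $\mathbb Ee^{t\eta}\le e^{t^2c^2/8}$ for all real $t$. Ville's inequality states that a nonnegative supermartingale started at one ever exceeds $1/\delta$ with probability at most $\delta$.

**Lemma C.1** (Offset Inequality). Let $\eta_1,\dots,\eta_n$ be martingale differences, each conditionally supported on an interval of length $c>0$. Let the points $x_j$ and the real numbers $y_j$ be predictable. Let $\mathcal G$ be a function class with an $\epsilon$-cover of size $M$, and write $u_j(f)=f(x_j)-y_j$. For $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal G$ and $m\le n$ satisfy

$$\sum_{j\le m}\big(4\eta_ju_j(f)-u_j(f)^2\big)\le2c^2\log(M/\delta)+8cn\epsilon.$$

*Proof.* For a member $f'$ of the cover, let $v_j$ be the point of $[u_j(f')-\epsilon,\,u_j(f')+\epsilon]$ nearest to zero. This sequence is predictable. By Hoeffding's lemma,

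$$\exp\Big(\frac1{2c^2}\sum_{j\le m}(4\eta_jv_j-v_j^2)\Big)$$

is a supermartingale in $m$. Ville's inequality and a union bound show that, with probability at least $1-\delta$, none of these $M$ processes exceeds $M/\delta$.

If $\|f-f'\|_\infty\le\epsilon$, then $u_j(f)$ lies in the same interval as $v_j$. Hence $u_j(f)^2\ge v_j^2$ and $|u_j(f)-v_j|\le2\epsilon$. Since $|\eta_j|\le c$, replacing $v_j$ by $u_j(f)$ increases each summand by at most $8c\epsilon$. □

Take $y_j=0$ and $\epsilon=0$, and let $\mathcal G$ consist of the constant $c\sqrt{2\log(1/\delta)/n}$. The lemma then gives the Azuma–Hoeffding inequality: with probability at least $1-\delta$,

$$\sum_{j\le n}\eta_j\le c\sqrt{n\log(1/\delta)/2}.\tag{C.1}$$

### C.2 Eluder Dimension

**Lemma C.2.** Let $d=K\wedge\dim_{\mathrm E}(\mathcal Z,1/K)$ and $B>0$. If $g_k\in\mathcal Z-\mathcal Z$ and $\sum_{j<k}g_k(x_j)^2\le B$ for every $k\in[K]$, then

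$$\sum_{k=1}^K\big(H\wedge|g_k(x_k)|\big)\le1+dH+2\sqrt{dBK}.$$

*Proof.* Let $n(\varepsilon)$ count the indices with $|g_k(x_k)|>\varepsilon$. For $\varepsilon\ge1/K$, distribute these indices, in increasing order, among $\lceil B/\varepsilon^2\rceil$ initially empty lists. Append $k$ to a list $I$ that minimizes $\sum_{j\in I}g_k(x_j)^2$. By averaging, this minimum is at most $\varepsilon^2$. Every list thus satisfies Definition 4.6 at the common scale $\varepsilon$, and so has length at most $d$. It follows that $n(\varepsilon)\le d(1+B/\varepsilon^2)$.

With $t=1/K+\sqrt{dB/K}$, the sum in the statement equals

$$\int_0^Hn(\varepsilon)\,\mathrm d\varepsilon\le Kt+dH+dB/t\le1+dH+2\sqrt{dBK}.\qquad\square$$

## D Dependence on the Decay Exponent

This section is not needed for the proofs above. Write

$$G(t)=\log^{1+1/\gamma}(t)\cdot\log^2(1/\gamma)/\gamma.$$

Theorems 4.3 and 4.7 of [OPO] take $\beta=C_3H^2G(RT/p)$ and bound the regret by $C_4\sqrt{H^3T}\,G(|\mathcal A|RT/p)$. This form comes from Lemma F.7 there. Its proof raises an entire product to the power $1/\gamma$, while its statement raises only the final logarithm.

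**Proposition D.1.** No constants $C_3,C_4>0$ make this bound valid for all $\gamma\in(0,1/2)$, even when $C_1=C_2=1$.

*Proof.* Fix $C_3$ and $C_4$, and let $n\to\infty$ through even integers. Set

$$\gamma=1/n,\quad D=n^{2n},\quad|\mathcal A|=D/2,\quad H=2,\quad K=D^22^{-3n/2},\quad p=1/2.$$

Let $\mathcal S$ consist of two disjoint closed intervals of length $1/2$, and let $\chi$ equal $1$ on one and $-1$ on the other. Take $\mathcal Y=\mathcal S\times\mathcal A\times\mathcal S$, with counting measure on $\mathcal A$.

The $D$ functions $\mathbf 1\{a=i\}$ and $\mathbf 1\{a=i\}\chi(s')$, for $i\in\mathcal A$, are orthonormal. Give each the eigenvalue $\lambda=e^{-n^2}=\exp(-D^\gamma)$, and complete the basis by Walsh functions with eigenvalue zero. The resulting kernel is continuous, is bounded by one, and satisfies Assumption 4.2. For $R=\sqrt{D/\lambda}$, the ball $\mathcal H_R$ contains all densities

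$$P_\theta(s'\,|\,s,a)=1+\theta_a\chi(s'),\qquad\theta\in[-1,1]^{\mathcal A}.$$

Let $\mathcal P$ be either this family or all of $\mathcal H_R$. The second choice is the class of a network that is linear in its weights, so the example also meets Condition 4.4.

Take $r_1^k=0$ and $r_2^k(s,a)=(1+\chi(s))/2$. In the true model, $\theta_a=1$ for one action and $\theta_a=-1$ for all others. The regression targets are then noiseless, so $P_1^k$ makes the true predictions on the data.

Suppose that no action has yet been played more than $\beta$ times at step one. For any $a$, resetting $\theta_a$ to $1$ in the true model gives a member of $\mathcal P_1^k$. Hence $Q_1^k\equiv1$. The first-step policy therefore stays uniform until some count exceeds $\beta$.

Both $\log(RT/p)$ and $\log(|\mathcal A|RT/p)$ equal $n^2/2+O(n\log n)$. Thus $\beta$ and $G(|\mathcal A|RT/p)$ are both $D2^{-n+o(n)}$. Among $K$ uniform draws, each action has expected count $2D2^{-3n/2}=o(\beta)$. By the Chernoff and union bounds, some count exceeds $\beta$ with probability at most $D2^{-\beta}$ for large $n$, and this tends to zero.

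With probability tending to one, the regret is therefore $K(1-1/|\mathcal A|)$. The claimed bound is $\sqrt K\,D2^{-n+o(n)}=K2^{-n/4+o(n)}$, which is smaller for large $n$. □
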